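# Minimax rates and the root-n threshold for integrated quantiles of nonstationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mies (2023) estimated time integrals of smooth functions of the moments of a locally stationary series at rate $\sqrt n$, and left open the extension to parameters such as quantiles. We determine how far an extension to quantiles can go. Suppose that the serial dependence decays geometrically. Suppose also that, on an interval around the quantile, the marginal distribution functions have Hölder smoothness $s>1$, densities bounded away from zero, and bounded $p$-variation in time with respect to the supremum norm. Then the minimax rate for the time average of the local quantiles is $n^{-\gamma}$ up to logarithmic factors, where

$$\gamma=\min\Big\{\frac12,\ \frac{s}{p+2},\ \frac{4s-2}{sp+4s-1},\ \frac{2s-1}{sp}\Big\}.$$

If $p<\min(2s-2,\,4-3/s)$, our estimator satisfies a functional central limit theorem at rate $\sqrt n$. If the reverse strict inequality holds, no estimator is uniformly $\sqrt n$-consistent, even for independent bounded observations whose law is Hölder continuous in time.

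**Keywords:** locally stationary process; $p$-variation; quantile; minimax lower bound; U-statistic

## 1 Introduction

When the distribution of a time series drifts, a local parameter $\theta_u$, $u\in[0,1]$, can in general be recovered only at a nonparametric rate. Its integral over time is often much easier to estimate. Mies (2023) developed this idea for locally stationary series $X_{t,n}=G_n(t/n,\boldsymbol\epsilon_t)$ whose kernel has bounded $p$-variation in time. For smooth functions of moments, and given a sufficiently accurate pilot estimator, his linearized estimator satisfies a functional central limit theorem at rate $\sqrt n$ whenever $p<4$. He names marginal quantiles as parameters outside this framework, and leaves the extension of the method as a question.

In this paper, we determine the limits of any extension to quantiles. The answer depends on $p$ and on the smoothness $s$ of the marginal distribution functions. Put

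$$\gamma_1=\frac{s}{p+2},\qquad \gamma_2=\frac{4s-2}{sp+4s-1},\qquad \gamma_3=\frac{2s-1}{sp},\qquad \gamma=\min\{\tfrac12,\gamma_1,\gamma_2,\gamma_3\}.$$

Under the assumptions of Section 2, the minimax rate for the averaged quantile is $n^{-\gamma}$ up to logarithmic factors. Each of the four exponents is the strict minimum on a nonempty open set of pairs $(p,s)$. The parametric rate is attainable for $p<p^*(s)$ and unattainable for $p>p^*(s)$, where

$$p^*(s)=\min\{2s-2,\ 4-3/s\}.$$

For example, $p^*(3/2)=1$, $p^*(2)=2$ and $p^*(3)=3$. Thus, no finite smoothness recovers the full range $p<4$. For $s<3/2$, the parametric rate is lost even if the kernel is Lipschitz continuous in time.

Two mechanisms are responsible. First, a fine ripple in the distribution function moves the quantile by an amount which depends on the phase at which the quantile meets the ripple. Small shifts over time hide this phase, which gives $\gamma_1$. Second, a rapidly varying shift may be correlated with a rapidly varying change of the density next to the quantile. Each of the two effects averages out, but their product does not. The sign of this correlation is hard to detect from pairs of nearby observations, which gives $\gamma_2$. It is impossible to detect if the variation occurs at the sampling frequency, which gives $\gamma_3$.

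The matching estimator does not use a pilot. We split the quantile functional into frequency components and estimate each of them by U-statistics, with a block length adapted to the frequency. A quadratic correction accounts for the variation within a block. It is switched off where that variation is large, which is how we accommodate the jumps permitted by bounded $p$-variation.

Quantile curves of locally stationary series have been studied by Zhou and Wu (2009) and Zhou (2010), at nonparametric rates. Averages of blockwise estimators are treated by Jacod and Rosenbaum (2013) and Potiron and Mykland (2020). For quantile regression with iid data, Volgushev et al. (2019) show that such averaging in general preserves the limit law only for $o(\sqrt n)$ blocks. Chaudhuri et al. (1997) obtain the rate $\sqrt n$ for average derivatives of sufficiently smooth conditional quantiles. The higher-order estimators of Zhang et al. (2026) cover quantile treatment effects, which are quantiles of averaged distributions rather than averages of quantiles. For smooth integral functionals, the classical threshold is the Hölder exponent $1/4$, corresponding to $p=4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). We are not aware of earlier work which identifies $\gamma$ or $p^*(s)$.

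Several of our tools are borrowed. Unbiased estimation of an approximating polynomial, paired with moment matching for the lower bound, is due to Lepski et al. (1999); see also Cai and Low (2011) and Han et al. (2020). Frequency decompositions of a functional and degenerate U-statistic expansions are used by Zhou and Li (2019) and Zhou et al. (2021). Quadratic corrections are familiar from higher-order influence functions (Robins et al., 2008), and a rough signal is hidden in the noise by Wang et al. (2008).

Section 2 introduces the model. The estimator and its asymptotics are presented in Section 3, and the lower bounds in Section 4. All proofs are given in Appendix A.

#### Notation

Let $J=(-2,2)$. Integrals without limits, the norm $\|\cdot\|_\infty$, and the Hölder norm $\|\cdot\|_{C^s}$ refer to $J$. For integer $s$, membership in $C^s$ means that the derivative of order $s-1$ is Lipschitz. The $p$-variation of a path $x$ in a normed space is $\sup(\sum_i\|x_{u_i}-x_{u_{i-1}}\|^p)^{1/p}$, the supremum being over increasing sequences $(u_i)$. We write $(S)_m=S(S-1)\cdots(S-m+1)$, and $e_m$ for the $m$-th elementary symmetric polynomial. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants of the model and on fixed auxiliary functions.

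## 2 Model

Let $\epsilon_i$ be iid uniform on $[0,1]$, let $\boldsymbol\epsilon_t=(\epsilon_t,\epsilon_{t-1},\dots)$, and let $X_{t,n}=G_n(t/n,\boldsymbol\epsilon_t)\in\mathbb R$ for $t=1,\dots,n$. Denote by $\tilde{\boldsymbol\epsilon}_{0,j}$ the sequence $\boldsymbol\epsilon_0$ with $\epsilon_{-j}$ replaced by an independent copy. For $p\ge1$, $q>2$ and $\rho\in(0,1)$, the assumptions of Mies (2023) are

$$\sup_u\|G_n(u,\boldsymbol\epsilon_0)-G(u,\boldsymbol\epsilon_0)\|_{L_q}\to0\quad\text{for some kernel }G,\tag{A.1}$$

$$\sup_u\|G_n(u,\boldsymbol\epsilon_0)\|_{L_q}+\|G_n\|_{p\text{-var}}\le C_G,\tag{A.2}$$

$$\sup_u\|G_n(u,\boldsymbol\epsilon_0)-G_n(u,\tilde{\boldsymbol\epsilon}_{0,j})\|_{L_q}\le C_G\rho^j,\qquad j\ge0,\tag{A.3}$$

where the $p$-variation is taken in $L_q$.

Fix a level $\tau\in(0,1)$ and $s>1$. Let $\mathcal F$ be the convex set of distribution functions $F$ with

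$$\|F\|_{C^s}\le K,\qquad F'\ge1/K\ \text{ on }J,\qquad F(-1)\le\tau\le F(1),$$

and let $\theta(F)$ be the $\tau$-quantile of $F$. For the distribution function $F^n_u$ of $G_n(u,\boldsymbol\epsilon_0)$, we assume

$$F^n_u\in\mathcal F\quad\text{for all }u\in[0,1],\tag{Q.1}$$

$$u\mapsto F^n_u\text{ has $p$-variation at most $K$ with respect to }\|\cdot\|_\infty.\tag{Q.2}$$

Let $\mathcal G(p,s)$ be the class of kernels satisfying (A.2), (A.3), (Q.1) and (Q.2), with all constants fixed. The quantity of interest is

$$\Theta_n(u)=\frac1n\sum_{t\le nu}\theta^n_{t/n},\qquad\theta^n_u=\theta(F^n_u).$$

Since $|\theta^n_u-\theta^n_v|\le K\|F^n_u-F^n_v\|_\infty$, it differs from $\int_0^u\theta^n_v\,dv$ by $O(n^{-1/p})$ (Mies, 2023, Lemma C.4). This difference is $o(n^{-1/2})$ for $p<2$.

*Remark 1.* Condition (Q.2) bounds the $p$-variation of the local moments of the indicators $\mathbf 1\{X_{t,n}\le x\}$. If the marginal densities are uniformly bounded on $\mathbb R$, Markov's inequality gives

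$$\|F^n_u-F^n_v\|_\infty\le C\|G_n(u,\boldsymbol\epsilon_0)-G_n(v,\boldsymbol\epsilon_0)\|_{L_q}^{q/(q+1)}.$$

In that case, (A.2) implies (Q.2) with $p$ replaced by $p(1+1/q)$. The kernels in our lower bounds satisfy (A.2) for every $q$.

## 3 Estimating integrated quantiles

Our starting point is the identity $\theta(F)=-2+\int\mathbf 1\{F(x)<\tau\}\,dx$. Fix an even real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $H(y)=\int_y^\infty\varphi$ and $\psi(y)=H(y)-H(y/2)$, and define

$$P_1(v)=H(v-\tau),\qquad P_\lambda(v)=\psi(\lambda(v-\tau)),\quad\lambda=2,4,8,\dots$$

The partial sum of these functions up to $\lambda$ is $H(\lambda(v-\tau))$. By dominated convergence,

$$\theta(F)=-2+\sum_{\lambda=1,2,4,\dots}T_\lambda(F),\qquad T_\lambda(F)=\int P_\lambda(F(x))\,dx.\tag{1}$$

We first describe the estimator for a thinned sample $X_1,X_1^*,\dots,X_M,X_M^*$, in which the starred observations are auxiliary. If $p<2<s$, we replace $p$ by $2$. This enlarges the model and preserves both $\gamma=\frac12$ and $p<p^*(s)$. Hence we may assume that either $p\ge2$, or $p<2$ and $s\le2$.

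Let $A$ be a power of two. We use the dyadic frequencies $\lambda\le\Lambda=(M/A^2)^{1/(p+2)}$. For each of them, set

$$N=A\lambda^2,\qquad D=\text{the smallest power of two not less than }A\max(1,\lambda M^{2\gamma-1}).$$

Then $D$ divides $N$. Split $\{1,\dots,M\}$ into consecutive blocks $B$ of length $N$, discarding an incomplete last block. Split each $B$ into consecutive sub-blocks $b$ of length $D$. With $S_I(x)=\sum_{t\in I}\mathbf 1\{X_t\le x\}$, let

$$U_B[P](x)=\sum_{m=0}^N\frac{P^{(m)}(0)}{m!}\frac{(S_B(x))_m}{(N)_m},\qquad 
\hat V_B(x)=\frac DN\sum_{b\subset B}\frac{(S_b(x))_2}{(D)_2}-\frac{(S_B(x))_2}{(N)_2}.$$

For iid data with distribution function $F$, the first statistic is unbiased for the Taylor polynomial of $P$ evaluated at $F(x)$. The second statistic estimates the variance over time of the distribution function within $B$. Let $U_B^*[P]$ be computed from the starred observations, and put

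$$\hat T_{\lambda,B}=\int U_B[P_\lambda]\,dx+\frac{\chi_B}2\int U^*_B[P_\lambda'']\,\hat V_B\,dx,\qquad\chi_B=\mathbf 1\Big\{\max_{x\in\mathcal X}|\hat V_B(x)|\le\frac2\lambda\Big\}.\tag{2}$$

The second summand is omitted if $p<2$. The integrals in (2) are evaluated by the midpoint rule with $M^{10}$ cells, and $\mathcal X$ is the set of midpoints. The estimator based on the thinned sample is

$$\hat\Theta(u)=-\frac{2\lfloor Mu\rfloor}M+\sum_{\lambda\le\Lambda}\frac NM\sum_{B\subset[1,Mu]}\hat T_{\lambda,B}.\tag{3}$$

For the observed series, let $L=\lceil\log^2n\rceil$ and $M=\lfloor n/(2L)\rfloor-1$. For $i=1,\dots,2L$, compute (3) from $X_t=X_{i+2L(t-1),n}$ and $X_t^*=X_{i+2L(t-1)+L,n}$. Our estimator $\hat\Theta_n(u)$ is the average of these $2L$ values.

**Theorem 3.1.** *Let $p\ge1$ and $s>1$, and let $A$ be the smallest power of two not less than $\log^2M$. There is $C=C(p,s)$ such that*

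$$\sup_{G_n\in\mathcal G(p,s)}\mathbb P\Big(\sup_{u\in[0,1]}|\hat\Theta_n(u)-\Theta_n(u)|>n^{-\gamma}(\log n)^C\Big)\to0.$$

Below the threshold, a larger value of $A$ removes the logarithmic factor and yields a Gaussian limit. Write $\zeta_F(x)=(\tau-\mathbf 1\{x\le\theta(F)\})/F'(\theta(F))$ for the influence function of the quantile.

**Theorem 3.2.** *Let $1\le p<p^*(s)$, and let $A\asymp n^\varepsilon$ with $\varepsilon>0$ sufficiently small, depending on $p$ and $s$. Then, uniformly over $\mathcal G(p,s)$,*

$$\sup_{u\in[0,1]}\Big|\hat\Theta_n(u)-\Theta_n(u)-\frac1n\sum_{t\le nu}\zeta_{F^n_{t/n}}(X_{t,n})\Big|=o_P(n^{-1/2}),$$

*and $\hat\Theta_n(1)-\Theta_n(1)=O_P(n^{-1/2})$. If (A.1) holds as well, then*

$$\sqrt n\,(\hat\Theta_n(u)-\Theta_n(u))\Rightarrow\mathbb B\Big(\int_0^u\sigma^2(v)\,dv\Big)\quad\text{in }D[0,1].$$

*Here $\mathbb B$ is a standard Brownian motion, $F_v$ is the distribution function of $G(v,\boldsymbol\epsilon_0)$, and*

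$$\sigma^2(v)=\sum_{h\in\mathbb Z}\operatorname{Cov}\big[\zeta_{F_v}(G(v,\boldsymbol\epsilon_0)),\zeta_{F_v}(G(v,\boldsymbol\epsilon_h))\big].$$

*Remark 2.* In the stationary case, $\sigma^2$ is the usual asymptotic variance of the sample quantile. The estimator is tuned with knowledge of $p$ and $s$. We do not study adaptation, estimation of $\sigma^2$, or finite sample performance.

## 4 Lower bounds

The next result shows that the exponent in Theorem 3.1 cannot be improved. Its proof uses neither serial dependence, nor heavy tails, nor jumps. Let $\mathcal G_0(p,s)\subset\mathcal G(p,s)$ consist of the kernels which depend on the current innovation only and satisfy

$$|G_n|\le3,\qquad|G_n(u,\cdot)-G_n(v,\cdot)|\le|u-v|^{1/p}.$$

Throughout this section, $K$ and $C_G$ are sufficiently large, depending on $\tau$.

**Theorem 4.1.** *Let $p\ge1$ and $s>1$. Put $r_n=n^{-\gamma}(\log n)^{-s}$ if $\gamma=\gamma_1<\frac12$, and $r_n=n^{-\gamma}$ otherwise. There is $c>0$ such that*

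$$\liminf_{n\to\infty}\ \inf_{\tilde\Theta}\ \sup_{G_n\in\mathcal G_0(p,s)}\mathbb P\big(|\tilde\Theta-\Theta_n(1)|\ge c\,r_n\big)\ge\frac14,$$

*where the infimum is over all estimators.*

The kernels used in the proof converge uniformly to one fixed iid kernel, so imposing (A.1) does not help. Together, the three theorems give the following.

**Corollary 4.2.** *Over both $\mathcal G(p,s)$ and $\mathcal G_0(p,s)$, the minimax rate in probability for $\Theta_n(1)$ is $n^{-\gamma}$ up to logarithmic factors. A uniformly $\sqrt n$-consistent estimator exists if $p<p^*(s)$, and does not exist if $p>p^*(s)$.*

On the boundary $p=p^*(s)$, the rate is $n^{-1/2}$ up to logarithmic factors. We do not decide whether these factors are needed.

The construction also limits change-point tests. For functions of moments, Mies (2023, Proposition 4.2) obtains power against local alternatives whose integrated parameter deviates from linearity at order $n^{-1/2}$. For quantiles, much larger deviations may go undetected.

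**Proposition 4.3.** *Let $s>1$ and $p>4-2/s$, so that $\gamma_3<\frac12$. There is $c>0$ with the following property. For any tests of level $\alpha$ for the hypothesis that $\theta^n_u$ is constant in $\mathcal G_0(p,s)$, there are kernels $G_n\in\mathcal G_0(p,s)$ with $|\Theta_n(\frac12)-\frac12\Theta_n(1)|\ge cn^{-\gamma_3}$ for large $n$, against which the power is at most $\alpha+o(1)$.*

## A Technical proofs

### A.1 Properties of the frequency components

For a dyadic frequency $\lambda$, abbreviate $P=P_\lambda$ and

$$\kappa=\lambda^{-1/2}+\lambda^{1-s},\qquad\beta_j(\omega)=(\lambda\omega)^{j-1}\min(\omega,\lambda^{-s}).$$

We use three standard properties of Hölder spaces with $s>1$ (Hörmander, 1976, Appendix A). A $C^s$ function with derivative bounded away from zero has a $C^s$ inverse. Compositions of $C^s$ functions are $C^s$. In both cases the norms are controlled. Finally, $\|gh\|_{C^s}\lesssim\|g\|_\infty\|h\|_{C^s}+\|g\|_{C^s}\|h\|_\infty$.

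**Lemma A.1.** *Let $F\in\mathcal F$, $\theta=\theta(F)$, $j\ge0$ and $k=P^{(j)}\circ F$. The following bounds hold with constants independent of $j$ and $\lambda$.*

*(a) $\int|k(x)|(1+\lambda|x-\theta|)\,dx\lesssim2^j\lambda^{j-1}$.*

*(b) $|\int kg|\lesssim2^j\lambda^{j-1}(\lambda^{1-s}\|g\|_\infty+\lambda^{-s}\|g\|_{C^s})$ for $g\in C^s$. In particular, $|T_\lambda(F)|\lesssim\lambda^{-s}$.*

*(c) Let $j\in\{2,3\}$, and let each $h_i$ be a difference of two members of $\mathcal F$ with $\|h_i\|_\infty\le\omega$. Then $|\int kh_1\cdots h_j|\lesssim\beta_j(\omega)+(\lambda\omega)^j\lambda^{-s}$. If $\lambda\omega\le1$, the second summand is at most the first.*

*(d) If a random function $W$ satisfies $\|W(\theta)\|_{L_2}\le a_0$ and $\|W(x)-W(\theta)\|_{L_2}\le a_1(1+\lambda|x-\theta|)$, then $\|\int kW\|_{L_2}\lesssim2^j\lambda^{j-1}(a_0\lambda^{1-s}+a_1)$.*

*Proof.* The function $\psi$ is Schwartz, with Fourier transform supported in $\frac14\le|\xi|\le1$. Hence $\psi^{(j)}$ is orthogonal to all polynomials, and Fourier inversion gives $|\psi^{(j)}(y)|\lesssim2^j(1+|y|)^{-2s-2}$. Thus

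$$|P^{(j)}(v)|\lesssim(2\lambda)^j(1+\lambda|v-\tau|)^{-2s-2}.\tag{4}$$

For $\lambda=1$, this bound holds on $[0,1]$. Since $|F(x)-\tau|\ge|x-\theta|/K$, (a) follows.

In (b), the case $\lambda=1$ follows from (a). For $\lambda\ge2$, let $Q=F^{-1}$ on $F(J)\supset(\tau-1/K,\tau+1/K)$. Then $\int kg=\int_{F(J)}P^{(j)}\,(g\circ Q)\,Q'\,dv$. Let $\pi_1$ and $\pi_2$ be the Taylor polynomials at $\tau$ of $g\circ Q$ and $Q'$, of degrees $\lceil s\rceil-1$ and $\lceil s\rceil-2$. On $F(J)$,

$$\begin{aligned}|(g\circ Q)Q'-\pi_1\pi_2|&\le|g\circ Q|\,|Q'-\pi_2|+|g\circ Q-\pi_1|\,|\pi_2|\\&\lesssim\|g\|_\infty|v-\tau|^{s-1}+\|g\|_{C^s}|v-\tau|^s.\end{aligned}$$

Outside $F(J)$, we have $|\pi_1\pi_2|\lesssim\|g\|_{C^s}|v-\tau|^{2s}$. Now (b) follows from (4) and $\int_{\mathbb R}P^{(j)}\pi_1\pi_2=0$.

For (c), note that $\|h_1\cdots h_j\|_{C^s}\lesssim\omega^{j-1}$, and take the smaller of the bounds given by (a) and (b). For (d), write $W=W(\theta)+(W-W(\theta))$. Apply (b) with $g=1$ to the first part, and (a) with Minkowski's inequality to the second. ∎

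When applying (d), we use $|x-\theta|^a\le\lambda^{-a}(1+\lambda|x-\theta|)$ for $a\in[0,1]$. For an index set $I$, let $\bar F_I$ be the average of $F_t$ over $t\in I$, and let $V_I$ be the average of $(F_t-\bar F_I)^2$.

**Lemma A.2.** *Let $F_t$, $t\in B$, and $F^*$ belong to a convex subset of $\mathcal F$ of diameter at most $\omega$ in $\|\cdot\|_\infty$. Put*

$$\Delta=\frac1{|B|}\sum_{t\in B}T_\lambda(F_t)-T_\lambda(\bar F_B),\qquad\Gamma=\int P''(F^*)V_B.$$

*Then $|\Delta|\lesssim\beta_2(\omega)$ and $|\Delta-\Gamma/2|\lesssim\beta_3(\omega)$. If $\lambda\omega\ge\frac12$, then also $|\Gamma|\lesssim\beta_3(\omega)$.*

*Proof.* If $\lambda\omega\ge\frac12$, Lemma A.1(b) and (c) give $|\Delta|\lesssim\lambda^{-s}$ and $|\Gamma|\lesssim(\lambda\omega)^2\lambda^{-s}$. This implies all three claims.

Otherwise, expand $y\mapsto T_\lambda(\bar F_B+y(F_t-\bar F_B))$ to first or second order, with integral remainder. The linear terms average to zero, and Lemma A.1(c) bounds the remainders by a multiple of $\beta_2(\omega)$ and $\beta_3(\omega)$, respectively. The same lemma with $j=3$, applied along the segment from $\bar F_B$ to $F^*$, shows that replacing $P''(\bar F_B)$ by $P''(F^*)$ costs $O(\beta_3(\omega))$. ∎

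### A.2 U-statistics of non-identically distributed observations

**Lemma A.3.** *Let $X_t\sim F_t\in\mathcal F$, $t\in B$, be independent, where $|B|=N=A\lambda^2$, $A$ is large, and $\|F_t-\bar F_B\|_\infty\le\omega$. Put $W_t(x)=\mathbf 1\{X_t\le x\}-\bar F_B(x)$ and $Z_m(x)=e_m(W(x))/(N)_m$. For $j\in\{0,2\}$,*

$$U_B[P^{(j)}](x)=\sum_{m=0}^NP^{(j+m)}(\bar F_B(x))\,Z_m(x)+O(e^{-N}),\tag{5}$$

*with a deterministic bound on the remainder. Moreover, $Z_0=1$, $\mathbb EZ_1=0$, and for $m\ge1$ and $x,y\in J$,*

$$\|Z_m(x)\|_{L_2}\le(C/N)^{m/2},\qquad|\mathbb EZ_m(x)|\le(C\omega^2/N)^{m/2},$$

$$\|Z_m(x)-Z_m(y)\|_{L_2}\le(C/N)^{m/2}|x-y|^{1/2}.$$

*Proof.* Let $\pi$ be the Taylor polynomial of $P^{(j)}$ at $0$ of degree $N$. The function

$$(y_1,\dots,y_N)\mapsto\sum_m\pi^{(m)}(a)\,e_m(y_1-a,\dots,y_N-a)/(N)_m$$

is symmetric, affine in each variable, and equal to $\pi$ on the diagonal. These properties determine it, so it does not depend on $a$. Comparing $a=0$ with $a=\bar F_B(x)$ gives (5) exactly, with $\pi$ in place of $P^{(j)}$.

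By (4), $|P^{(j+m)}-\pi^{(m)}|\lesssim(2\lambda)^{j+N+1}/(N+1-m)!$ on $[0,1]$. Since $|Z_m|\le1/m!$, the remainder in (5) is at most of order $\lambda^2(4\lambda)^{N+1}/(N+1)!\lesssim e^{-N}$.

For the moment bounds, let $w_t$ be any independent complex random variables with $\sum_t\mathbb Ew_t=0$ and $\sum_t\mathbb E|w_t|^2\le\Sigma$. For $z\in\mathbb C$,

$$\mathbb E\Big|\prod_t(1+zw_t)\Big|^2=\prod_t\big(1+2\operatorname{Re}(z\,\mathbb Ew_t)+|z|^2\mathbb E|w_t|^2\big)\le\exp(|z|^2\Sigma).$$

Parseval's identity on the circle $|z|^2=m/\Sigma$, together with $(N)_m\ge(N/e)^m$, yields

$$\|e_m(w)\|_{L_2}/(N)_m\le(e^3\Sigma/N^2)^{m/2}.\tag{6}$$

The choices $w_t=W_t(x)$ and $w_t=\mathbb EW_t(x)$ give the first two bounds.

For the third, put $\delta^2=K|x-y|$. We may assume $0<\delta<1$. Take $w_t=W_t(y)+z(W_t(x)-W_t(y))$. For complex $|z|\le1/\delta$, (6) holds with $\Sigma=4N$. Schwarz's lemma for the $L_2$-valued polynomial $z\mapsto e_m(w)/(N)_m$ bounds the difference of its values at $1$ and $0$ by $2\delta(4e^3/N)^{m/2}$. ∎

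### A.3 The estimator under independence

Let $\gamma'=\min\{\gamma_1,\gamma_2,\gamma_3,3/(p+2)\}$. Then $\gamma'\ge\gamma$, because $3/(p+2)\ge\min(1/2,2/p)$ and $2/p>\gamma_3$. If $p<p^*(s)$, then $\gamma'>1/2$.

**Proposition A.4.** *Let $X_1,X_1^*,\dots,X_M,X_M^*$ be independent. Suppose that their distribution functions $F_1,F_1^*,\dots,F_M,F_M^*$ belong to $\mathcal F$ and, in this order, have $p$-variation at most $K$. There are $c,C,\varepsilon_0>0$, depending only on $p$ and $s$, such that the following holds for large $M$ and $\log^2M\le A\le M^{\varepsilon_0}$. For an event $\mathcal E$ of probability at least $1-1/M$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_u\Big|\hat\Theta(u)-\frac1M\sum_{t\le Mu}\big(\theta(F_t)+\zeta_{F_t}(X_t)\big)\Big|\Big]\lesssim r\log M,$$

*where $r=A^CM^{-\gamma'}+A^{-c}M^{-\gamma}$.*

*Proof.* There are $O(\log M)$ frequencies, so it suffices to bound each error at each frequency by $O(r)$. The remainders in (5) are smaller than any power of $1/M$, and we drop them. All series in $m$ below are dominated by geometric series with ratio $O(A^{-1/2})$.

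Let $\omega_B$ be the diameter of $\{F_t,F_t^*:t\in B\}$, and define $\omega_b$ likewise. Then $\sum_B\omega_B^p\le K^p$ and $\sum_b\omega_b^p\le K^p$. Write $\langle a_B\rangle=\frac NM\sum_Ba_B$ and $\langle a_b\rangle=\frac DM\sum_ba_b$, and put $w=(N/M)^{1/p}$, $v=(D/M)^{1/p}$. Hölder's inequality and the choice of $\Lambda$ give, for $0<a\le p$,

$$\langle\omega_B^a\rangle\lesssim w^a,\qquad\langle\omega_b^a\rangle\lesssim v^a,\qquad N\lambda^p\le M/A,\qquad\lambda v\le\lambda w\le A^{-1/p}.\tag{7}$$

For independent centered variables $\Xi_B$, Doob's inequality gives

$$\Big\|\sup_u\Big|\frac NM\sum_{B\subset[1,Mu]}\Xi_B\Big|\Big\|_{L_2}\lesssim(N/M)^{1/2}\big\langle\|\Xi_B\|_{L_2}^2\big\rangle^{1/2}.\tag{8}$$

Finally, let $\lambda_*=M^{1/(p+2)}\ge\Lambda$, so that $\lambda_*^{-s}=M^{-\gamma_1}$.

**Step (i): Truncation and discretization.** By Lemma A.1(b), the frequencies above $\Lambda$ contribute $O(\Lambda^{-s})=O(r)$ to (1). An incomplete block contributes at most a multiple of $N\lambda^{-s}/M\le A/M+\Lambda^{-s}$.

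We have $|\hat V_B|\le1$ and $\|\hat V_B(x)-\hat V_B(y)\|_{L_2}\lesssim|x-y|^{1/2}$. By Lemma A.3, both integrands in (2) are therefore $\frac12$-Hölder continuous in $L_1$, with constants $O(\lambda^3)=O(M)$. The midpoint rule has $L_1$ error $O(M^{-4})$, so we may work with exact integrals.

**Step (ii): The first integral.** By (5),

$$\int U_B[P]=T_\lambda(\bar F_B)+\ell_B+\varrho_B,\qquad\ell_B=\int P'(\bar F_B)Z_1,$$

where $\varrho_B$ collects the terms with $m\ge2$. Lemmas A.1(a) and A.3 give $\|\varrho_B\|_{L_2}\lesssim\lambda/N$ and $|\mathbb E\varrho_B|\lesssim\lambda\omega_B^2/N$. By (8), the variables $\varrho_B-\mathbb E\varrho_B$ contribute $O((AM)^{-1/2})$.

**Step (iii): The linear terms.** By Lemma A.1(d), $\|\ell_B\|_{L_2}\lesssim\kappa N^{-1/2}$. Hence each frequency $\lambda>A$ contributes $O(\kappa M^{-1/2})=O(r)$.

For $\lambda\le A$, let $Y_t(x)=\mathbf 1\{X_t\le x\}-F_t(x)$, so that $\ell_B=N^{-1}\sum_{t\in B}\int P'(\bar F_B)Y_t$. Replacing $\bar F_B$ by $F_t$ changes each integral by a centered variable of size $O(\lambda^2\omega_B)$. By (7) and (8), this costs $O(M^{-1/2}A^2(A^3/M)^{1/(2p)})$. Including the indices of an incomplete block costs $O(A^3/M)$. If $\varepsilon_0$ is small, both costs are $O(r)$, and $A\le\Lambda$.

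The sum over $\lambda\le A$ now telescopes to

$$-\frac1M\sum_{t\le Mu}\int A\varphi\big(A(F_t(x)-\tau)\big)Y_t(x)\,dx.$$

Let $\theta_t=\theta(F_t)$. We have $\|Y_t(x)-Y_t(\theta_t)\|_{L_2}\lesssim|x-\theta_t|^{1/2}$. A change of variables gives

$$\int A\varphi(A(F_t-\tau))\,dx=1/F_t'(\theta_t)+O(A^{-\min(s-1,1)}).$$

Thus the $t$-th integral equals $-\zeta_{F_t}(X_t)$ up to a centered error of $L_2$ norm $O(A^{-c})$. These errors are independent, so they contribute $O(A^{-c}M^{-1/2})$.

**Step (iv): The case $p<2$, $s\le2$.** There is no correction term. By Lemma A.2 and Step (ii), the remaining error is at most of order

$$\langle\beta_2(\omega_B)\rangle+\lambda\langle\omega_B^2\rangle/N\lesssim A\lambda^{1-s+2/p}M^{-1/p}+\lambda/M.$$

The right-hand side increases in $\lambda$, and is $O(AM^{-\gamma_1})$ at $\lambda_*$. This settles the case. From now on, $p\ge2$.

**Step (v): The statistic $\hat V_B$ and the indicator $\chi_B$.** Fix a block and write $\omega=\omega_B$ and $\hat V_B=\bar V+\xi$, where

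$$\bar V=\mathbb E\hat V_B=\frac N{N-1}V_B-\frac D{D-1}\cdot\frac DN\sum_{b\subset B}V_b.\tag{9}$$

Thus $|\bar V|\le2\omega^2$, and $\bar V$ has Lipschitz constant $O(\omega)$.

We may write $\hat V_B=\sum_{t\ne t'}c_{tt'}\mathbf 1\{X_t\le x\}\mathbf 1\{X_{t'}\le x\}$. The coefficients are symmetric, with

$$\sum_{t'}c_{tt'}=0,\qquad\sum_{t'}|c_{tt'}|\le2/N,\qquad\sum_{t\neq t'}c_{tt'}^2\lesssim1/(ND).$$

Hence $\xi=2\sum_ta_tY_t+\sum_{t\ne t'}c_{tt'}Y_tY_{t'}$, where $a_t=\sum_{t'}c_{tt'}(F_{t'}-\bar F_B)$. With $\sigma=\omega N^{-1/2}+(ND)^{-1/2}$, orthogonality gives

$$\|\xi(x)\|_{L_2}\lesssim\sigma,\qquad\|\xi(x)-\xi(y)\|_{L_2}\lesssim\sigma|x-y|^{1/2}+N^{-1/2}\min(\omega,|x-y|).\tag{10}$$

Changing one observation changes $\hat V_B(x)$ by at most $4/N$. By the bounded differences inequality, $\mathbb P(|\xi(x)|>1/\lambda)\le2e^{-A/8}$. Let $\mathcal E$ be the event that $|\xi(x)|\le1/\lambda$ for all $x\in\mathcal X$, all blocks and all frequencies. Since $A\ge\log^2M$, it has probability at least $1-1/M$ for large $M$.

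Call $B$ *quiet* if $2\omega_B^2\le1/\lambda$. On $\mathcal E$, we have $\chi_B=1$ for quiet blocks, and $\chi_B=0$ for blocks with $\max_{\mathcal X}|\bar V|>3/\lambda$. We redefine $\chi_B$ to take these values on these two deterministic sets of blocks. This does not change the estimator on $\mathcal E$, and it ensures that

$$\chi_B\|\bar V\|_\infty\lesssim\mu_B:=\min(\omega_B^2,1/\lambda).$$

The bound on $\sum_B\omega_B^p$ implies

$$\sum_{B\text{ not quiet}}1\lesssim\lambda^{p/2},\qquad\sum_{B\text{ not quiet}}\omega_B\lesssim\lambda^{(p-1)/2}.\tag{11}$$

**Step (vi): The correction term.** By (5), $U_B^*[P'']=k+R$, where $k=P''(\bar F_B^*)$ and $R=\sum_{m\ge1}P^{(m+2)}(\bar F_B^*)Z_m^*$. The function $R$ is independent of $(\xi,\chi_B)$. Twice the correction term equals

$$\chi_B\!\int k\bar V+\chi_B\!\int(\mathbb ER)\bar V+\chi_B\!\int(R-\mathbb ER)\bar V+\chi_B\!\int(k+R)\xi=:I_1+I_2+I_3+I_4.$$

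By Lemma A.2, it should approximate $\Gamma_B=\int kV_B$. If $\chi_B=0$, the block is not quiet, so $\lambda\omega\ge\frac12$ and $|\Gamma_B|\lesssim\beta_3(\omega)$. Together with (9) and Lemma A.1(a) and (c), this gives

$$|I_1-\Gamma_B|\lesssim\beta_3(\omega)+\frac{\lambda\omega^2}N+\frac DN\sum_{b\subset B}\big[\beta_2(\omega_b)+\lambda^{2-s}\omega_b^2\big].$$

Since $\mathbb EZ_1^*=0$, Lemmas A.1(a) and A.3 give $|I_2|\lesssim\lambda^3\omega^2\mu_B/N$. These two deterministic bounds are summed in Step (vii).

The terms $I_3$ are centered and independent across blocks. Apply Lemma A.1(d) to $W=Z_m^*\bar V$, and use $\mu_B\le\omega\lambda^{-1/2}$, to get

$$\|I_3\|_{L_2}\lesssim\lambda^2N^{-1/2}(\kappa\mu_B+\omega/\lambda)\lesssim\lambda^{3/2}\kappa\,\omega N^{-1/2}.$$

By (7) and (8), they contribute $O(M^{-1/2}\lambda^{1/2}\kappa A^{-1/p})$.

Write $I_4=\Xi_B-(1-\chi_B)\Xi_B$, where the variables $\Xi_B=\int(k+R)\xi$ are independent and centered. Lemma A.1(d), applied to $W=Z_m^*\xi$ for $m\ge0$, and (10) give

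$$\|\Xi_B\|_{L_2}\lesssim N^{-1/2}\big[\lambda\kappa D^{-1/2}+\lambda\kappa\omega+\min(1,\lambda\omega)\big].$$

The last two summands in the bracket are $O(\lambda\omega)$. So by (8), the $\Xi_B$ contribute $O(M^{-1/2}(\lambda\kappa D^{-1/2}+A^{-1/p}))$.

The terms $(1-\chi_B)\Xi_B$ vanish on quiet blocks. On the other blocks, $1\lesssim\lambda\kappa\omega$. By (11) and (7), their total contribution in $L_1$ is at most of order

$$\frac{\sqrt N}M\,\lambda\kappa\big(\lambda^{p/2}D^{-1/2}+\lambda^{(p-1)/2}\big)\le(AM)^{-1/2}\lambda\kappa\,(D^{-1/2}+\lambda^{-1/2}).$$

Altogether, $I_3$ and $I_4$ contribute at most a multiple of

$$M^{-1/2}\lambda^{1/2}\kappa\,\big(A^{-1/p}+(\lambda/D)^{1/2}\big).$$

If $s\ge\frac32$, then $\lambda^{1/2}\kappa\le2$, and this is $O(r)$ because $\lambda/D\le A^{-1}M^{1-2\gamma}$. If $s<\frac32$, it is $O(M^{-1/2}\Lambda^{2-s})$, which is $O(\Lambda^{-s})$ because $p\ge2$.

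**Step (vii): The deterministic errors.** It remains to bound

$$E_1=\frac{\lambda\langle\omega_B^2\rangle}N,\qquad E_2=\frac{\lambda^3\langle\omega_B^2\mu_B\rangle}N,\qquad E_3=\langle\beta_3(\omega_B)\rangle,\qquad E_4=\langle\beta_2(\omega_b)+\lambda^{2-s}\omega_b^2\rangle.$$

We use (7), and the fact that a power of $\lambda$ is maximal at an endpoint of any interval.

First, $E_1\lesssim\lambda^{4/p-1}M^{-2/p}$. The values of this bound at $1$ and $\lambda_*$ are $M^{-2/p}$ and $M^{-3/(p+2)}$, and both are at most $M^{-\gamma'}$.

If $p\ge4$, then $\mu_B\le\omega_B^2$ gives $E_2\lesssim\lambda^{1+8/p}M^{-4/p}\le M^{-3/(p+2)}$. If $2\le p<4$, then $\mu_B\le\omega_B^{p-2}\lambda^{p/2-2}$ gives $E_2\lesssim\lambda^{1+p/2}/M\le A^{-1}M^{-1/2}$.

For $2\le a\le\min(p,3)$, we have $\beta_3(\omega)\le\lambda^{2-s(3-a)}\omega^a$, and so

$$E_3\lesssim A\,\lambda^{2-s(3-a)}(\lambda^2/M)^{a/p}.$$

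Let $\lambda_0=M^{1/(sp+2)}$. Take $a=\min(p,3)$ on $[1,\lambda_0]$, and $a=2$ on $[\lambda_0,\lambda_*]$. Then

$$E_3\lesssim A\big(M^{-2/p}+M^{-(3s-2)/(sp+2)}+M^{-\gamma_1}\big).$$

The exponent $(3s-2)/(sp+2)$ is at least $\gamma_1$ if $p(s-2)\le4$. Otherwise $(s-1)sp\ge4s-2$, which says that it is at least $\gamma_3$.

Finally, $\langle\beta_2(\omega_b)\rangle\lesssim\min(\lambda v^2,\lambda^{1-s}v)=\beta_2(v)$, and $\lambda^{2-s}v^2\le\beta_2(v)$ since $\lambda v\le1$. By the choice of $D$,

$$E_4\lesssim A\big(\beta_2(v_0)+\beta_2(v_1)\big),\qquad v_0=M^{-1/p},\quad v_1=(\lambda M^{2\gamma-2})^{1/p}.$$

Here $\beta_2(v_0)\le v_0^{2-1/s}=M^{-\gamma_3}$. Let $\lambda_1=M^{(2-2\gamma)/(sp+1)}$ be the frequency at which $v_1=\lambda^{-s}$. For $\lambda\le\lambda_1$, we have $\beta_2(v_1)\le\lambda v_1^2\le\lambda_1^{1-2s}$. For $\lambda_1\le\lambda\le\lambda_*$, we have $\beta_2(v_1)\le\lambda^{1-s}v_1\le\lambda_1^{1-2s}+\lambda_*^{-s}$, because $v_1\le1/\lambda_*$. Since $1-\gamma\ge1-\gamma_2=(sp+1)/(sp+4s-1)$, we get $\lambda_1^{1-2s}\le M^{-\gamma_2}$. Thus all four errors are $O(r)$. ∎

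### A.4 Dependent observations

*Proof of Theorems 3.1 and 3.2.* Define $\tilde X_{t,n}$ by replacing $\epsilon_{t-L},\epsilon_{t-L-1},\dots$ in $X_{t,n}$ by independent copies, using new copies for each $t$. The marginal laws are unchanged, and each of the $2L$ thinned samples of $(\tilde X_{t,n})$ satisfies the assumptions of Proposition A.4.

Conditions (A.2) and (A.3) imply $\|X_{t,n}-\tilde X_{t,n}\|_{L_q}\le C_G\rho^L/(1-\rho)$ (Mies, 2023, Proposition C.1). For $x\in\mathcal X\cup\{\theta^n_{t/n}\}$, the indicators $\mathbf 1\{X_{t,n}\le x\}$ and $\mathbf 1\{\tilde X_{t,n}\le x\}$ thus differ with probability at most

$$\mathbb P(|X_{t,n}-\tilde X_{t,n}|>\rho^{L/2})+\mathbb P(|X_{t,n}-x|\le\rho^{L/2})\lesssim\rho^{L/2}.$$

There are polynomially many such indicators, and they determine the estimator and the influence terms. Hence, with probability tending to one uniformly over $\mathcal G(p,s)$, the replacement changes neither.

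Now average Proposition A.4 over the $2L$ samples. The $2L$ events $\mathcal E$ hold simultaneously with probability at least $1-2L/M$. The partial sums combine into $(2LM)^{-1}\sum_{t\le2L\lfloor Mu\rfloor}$, which differs from $n^{-1}\sum_{t\le nu}$ by $O(L/n)$ for bounded summands. Therefore, uniformly over $\mathcal G(p,s)$,

$$\sup_u\Big|\hat\Theta_n(u)-\Theta_n(u)-\frac1n\sum_{t\le nu}\zeta_{F^n_{t/n}}(X_{t,n})\Big|=O_P(r\log M+L/n).$$

By Doob's inequality in each thinned sample, the influence term is $O_P(M^{-1/2})$ uniformly in $u$. Since $M\asymp n/\log^2n$ and $\gamma'\ge\gamma$, this proves Theorem 3.1. If $p<p^*(s)$ and $A\asymp n^\varepsilon$ with small $\varepsilon$, then $r\log M=o(n^{-1/2})$. This is the expansion in Theorem 3.2.

For the remaining claims, let $Y$ and $Y^\circ$ have distribution functions $F,F^\circ\in\mathcal F$, with $\|Y-Y^\circ\|_{L_2}\le\delta$. Markov's inequality gives $|F-F^\circ|\lesssim\delta^{1/2}$ on $[-\frac32,\frac32]$. Hence the two quantiles differ by $O(\delta^{1/2})$, and the two indicators in the influence functions differ with probability $O(\delta^{1/2})$. By interpolation with the $C^s$ bound, the densities differ on that interval by at most a multiple of a positive power of $\delta$. Thus, for some $a=a(s)\in(0,1)$,

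$$\|\zeta_F(Y)-\zeta_{F^\circ}(Y^\circ)\|_{L_4}\lesssim\delta^a.$$

It follows that the bounded, centered kernel $\zeta_{F^n_u}(G_n(u,\cdot))$ satisfies (A.2) and (A.3) with $(p,q,\rho)$ replaced by $(p/a,4,\rho^a)$. Its covariances decay geometrically, so $\hat\Theta_n(1)-\Theta_n(1)=O_P(n^{-1/2})$ uniformly.

Under (A.1), the Arzelà–Ascoli theorem gives $F_v\in\mathcal F$, so the new kernel also satisfies (A.1). Theorem 2.1 of Mies (2023) states that, under (A.1)–(A.3) with $q>2$ and any finite $p$, the centered partial sums divided by $\sqrt n$ converge in $D[0,1]$ to a Brownian motion time-changed by the integrated local long-run variance. This completes the proof. ∎

### A.5 Lower bounds

*Proof of Theorem 4.1.* We use two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). It suffices to find priors $\Pi_\pm$ and numbers $\vartheta_n$ with two properties. The two mixture laws of the data are at total variation distance at most $\frac12$. Moreover, $\pm(\Theta_n(1)-\vartheta_n)\gtrsim r_n$ with $\Pi_\pm$-probability tending to one.

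**Step (i): Common construction.** We may assume $\tau=\frac12$. For general $\tau$, replace each $F$ below by $\tau+\min(\tau,1-\tau)(F-\frac12)$ on $J$, with the remaining mass at $\pm3$. This turns medians into $\tau$-quantiles, and amounts to a fixed randomization of the data.

We take $G_n(u,\boldsymbol\epsilon_t)=F_u^{-1}(\epsilon_t)$, where

$$F_u(x)=\tfrac14\big(x+2+g_u(x)\big),\qquad g_u\in C_c^\infty(J),\quad\|g_u\|_{C^s}\le\tfrac12.$$

The median solves $x+g_u(x)=0$, and the density relative to the uniform law on $J$ is $1+g_u'$. Also, $|G_n(u,\cdot)-G_n(v,\cdot)|\le2\|g_u-g_v\|_\infty$. Fix $\phi\in C_c^\infty(J)$ with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$. Let $c>0$ be a small constant. If $\gamma=\frac12$, the two iid models $g_u=\mp cn^{-1/2}\phi$ suffice.

Otherwise, let $d(y)=\min(1,10y,10(1-y))$ on $[0,1]$, and split time into blocks of length $k$. For $nu=(j-1)k+i$ with real $i\in(0,k]$, we use

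$$g_u=g_0+d_i\,h_j,\qquad d_i=d(i/k),\qquad\|h_j\|_\infty\lesssim c\,(k/n)^{1/p},$$

with $h_j=0$ on an incomplete last block. Since $d$ vanishes at both endpoints,

$$\|g_u-g_v\|_\infty\lesssim c\,(k/n)^{1/p}\min(1,n|u-v|/k)\le c\,|u-v|^{1/p}.$$

In all cases below, $\|g_u\|_{C^s}\lesssim c$ and $\sup_u\|g_u\|_\infty\to0$. So the kernels belong to $\mathcal G_0(p,s)$ and converge uniformly to the iid kernel.

**Step (ii): The case $\gamma=\gamma_1<\frac12$.** Let $m=\lceil\log n\rceil$, $k=\lfloor n^{2/(p+2)}\rfloor$ and $\delta=cn^{-1/(p+2)}/m$. Take

$$g_0(x)=c\,\delta^s\phi(x)\cos(\pi x/\delta),\qquad h_j=-\delta\nu_j\phi.$$

The $\nu_j$ are iid $\mathrm{Bin}(m,\frac12)$, conditioned to be odd under $\Pi_+$ and even under $\Pi_-$. These two laws have the same moments of orders $l<m$, because $\sum_i(-1)^i\binom mi i^l=0$.

The median at position $i$ of block $j$ satisfies

$$\theta=\delta d_i\nu_j-c\,\delta^s\cos(\pi\theta/\delta)=\delta d_i\nu_j-c\,\delta^s\cos(\pi d_i\nu_j)+O(\delta^{2s-1}).$$

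The time average of the first term has the same mean $\vartheta_n$ under both priors. Its standard deviation is $O(\delta m\sqrt{k/n})=O(n^{-1/2})=o(\delta^s)$. We have $d_i=1$ for a fraction $\frac45+o(1)$ of all times, and there the second term equals $\pm c\delta^s$. Hence $\pm(\Theta_n(1)-\vartheta_n)\ge c\delta^s/2$ with probability tending to one, and $\delta^s\asymp r_n$.

Let $\mathbb P_0$ be the law of one block when $\nu_j=0$. The likelihood ratio of the block is $\prod_i(1-\delta\nu_jd_i\,z(x_i))$, where $z=\phi'/(1+g_0')$ is bounded and centered under $\mathbb P_0$. Expand the product into orthogonal terms. Those of degree less than $m$ agree under the two priors. The squared $L_2(\mathbb P_0)$ distance between the two mixed likelihood ratios is therefore at most

$$\sum_{l\ge m}\frac{(Ck\delta^2m^2)^l}{l!}\le\frac2{m!}.$$

The total variation distance for the whole sample is at most $n\sqrt{2/m!}\to0$.

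**Step (iii): Separation when $\gamma<\min(\frac12,\gamma_1)$.** Now $\gamma=\min(\gamma_2,\gamma_3)<\frac12$, which forces $sp>4s-3$. Put

$$\ell=n^{-\gamma/(2s-1)},\qquad\eta=c\,\ell^s,\qquad a=\eta/\ell,\qquad k=\max(2,\lceil n\ell^{sp}\rceil).$$

Then $k\asymp n\ell^{sp}$, since $\gamma\le\gamma_3$. Let $\phi_1(y)=y\phi(y)$, and let $\sigma_j$ be iid random signs. Under $\Pi_\pm$, take

$$g_0=0,\qquad h_j(x)=\sigma_j\eta\,\big[\phi(x)\pm\phi_1(x/\ell)\big].$$

On $|x|\le\ell$, the equation for the median is $x+\sigma_jd_i(\eta\pm ax)=0$. Its solution lies in this interval and equals

$$\theta=\frac{-\sigma_jd_i\eta\pm d_i^2\eta a}{1-d_i^2a^2}.$$

The time average of the part containing $\sigma_j$ is centered, with standard deviation $O(\eta\ell^{sp/2})$. This is $o(\eta a)$, because $sp>2s-2$. Hence, with probability tending to one,

$$\pm\Theta_n(1)\ge\eta a/4=c^2n^{-\gamma}/4.$$

**Step (iv): Distance of the mixtures in Step (iii).** If $\gamma=\gamma_3$, then $k=2$ and $(d_1,d_2)=(1,0)$. Each sign affects one observation only, so both mixtures equal the iid uniform law.

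Otherwise $\gamma=\gamma_2<\gamma_1$, and $n^2\ell^{sp+4s-1}=1$. The inequality $\gamma_2<\gamma_1$ is equivalent to

$$p(s^2-4s+2)+(4s^2-9s+4)>0.$$

Both quadratics are negative on $[1,\frac32]$. So $s>\frac32$, and $sp>4s-3>3$. Consequently,

$$ka^2\lesssim c^2\ell^{(sp-3)/2}\le c^2.$$

Let $y_0=\eta\phi'$, $y_1=a\phi_1'(\cdot/\ell)$ and $y_\pm=y_0\pm y_1$. Under the uniform law, $y_0$ and $y_1$ are centered, and they have disjoint supports for large $n$. Their second moments are $\alpha_0\lesssim\eta^2$ and $\alpha_1\lesssim\eta^2/\ell$. Relative to the uniform law, the mixture density of one block is

$$f_\pm=\frac12\prod_{i=1}^k\big(1+d_iy_\pm(x_i)\big)+\frac12\prod_{i=1}^k\big(1-d_iy_\pm(x_i)\big).$$

Since $|y_\pm|\lesssim a$ and $ka^2$ is small, the inequality of arithmetic and geometric means gives $f_\pm\ge\prod_i(1-y_\pm(x_i)^2)^{1/2}\ge\frac12$.

Put $\Psi(x)=\sum_{l\text{ even}}e_l(d_1^2,\dots,d_k^2)\,x^l$. As a function of $x^2$, it has derivative $O(k^2)$ on $k|x|\le1$. By orthogonality, and since $k(\alpha_0+\alpha_1)\le1$,

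$$\|f_+-f_-\|_{L_2}^2=2\Psi(\alpha_0+\alpha_1)-2\Psi(\alpha_0-\alpha_1)\lesssim k^2\alpha_0\alpha_1.$$

The Kullback–Leibler divergence between the full mixtures is at most the sum of the blockwise $\chi^2$ divergences. This sum is at most of order

$$nk\eta^4/\ell\lesssim c^4n^2\ell^{sp+4s-1}=c^4.$$

For small $c$, Pinsker's inequality completes the proof. ∎

*Proof of Proposition 4.3.* Use the construction of Step (iii) with $\ell=n^{-1/(sp)}$ and $k=2$. Take the sign $+$ on the first half of the blocks, and $-$ on the second half. Since $sp>2s-2$, the same computation gives $\Theta_n(\frac12)-\frac12\Theta_n(1)\gtrsim n^{-\gamma_3}$ with prior probability tending to one. As in Step (iv), the mixture is the iid law with $g_u=0$, which satisfies the null hypothesis. The prior average of the power is therefore at most $\alpha$, and the claim follows. ∎
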